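\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Time}{\operatorname{Time}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wopt}{\mathbf{w}_\star}
\newcommand{\win}{\mathbf{w}_{\mathrm{in}}}
\newcommand{\wout}{\mathbf{w}_{\mathrm{out}}}
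\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Cost- and Time-Optimal Distributed Learning\\ with Local Data via Multi-Scale Racing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth and strongly convex distributed learning in which each of $n$ workers stores its own data and responds after a random time. The main node pays for every worker employment, whether or not it uses the result. Waiting only for the fastest workers saves time but wastes employments, and waiting for all employed workers does the opposite. We determine the optimal trade-off between run-time and cost over all randomized policies, for arbitrary heterogeneous response time distributions, up to a squared logarithmic factor. For exponential response times the trade-off disappears. If worker $i$ has mean response time $\mu_i$ and contributes $\kappa_i$ to the condition number, then one policy attains both the optimal cost $\sum_i\sqrt{\kappa_i}$ and the optimal time $\max_i\mu_i\sqrt{\kappa_i}$, up to logarithms, without knowing the means. For identical workers, every scheme that waits for all employed workers is slower, and every $k$-sync scheme is more expensive, by a factor of order $\sqrt n/\log^2 n$. The policy lets random sets of workers race against deadlines on many time scales and combines their responses in a new accelerated method.
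\end{abstract}

\section{Introduction}

We study a \textit{main node} that trains a model with the help of $n$ \textit{workers}. It sends models to workers of its choice, and they return gradients after random delays. Training consumes two resources: wall-clock time, and worker employments, each of which entails a transmission and a computation.

The usual remedy for slow workers, or stragglers, spends the second resource to save the first. In \textit{$k$-sync} schemes the main node employs all workers, keeps the first $k$ results and cancels the other tasks \cite{Dutta2018,Hanna2020}. Egger, Bitar, Wachter-Zeh and G\"und\"uz \cite{Egger2022} proposed to charge for the discarded tasks as well. Their scheme employs only as many workers as it waits for, and uses a combinatorial multi-armed bandit to find the fast ones among workers with exponential response times of unknown means. In their experiments it is much cheaper than adaptive $k$-sync, and also much slower. They assume a shared memory and leave open the case in which the data is tied to the workers. In that case slow workers cannot be avoided, and the choice of workers affects both the waiting time and the convergence rate.

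In this work, we treat the case of local data and ask whether the conflict between speed and cost is inherent. More precisely, we ask for the smallest number of employments with which \emph{any} policy can train the model in a given time. The policy may choose the optimization method, the workers, and the moments at which tasks are started and cancelled. We answer this question for all response time distributions, up to logarithmic factors.

In the exponential model of \cite{Egger2022} there is no conflict. To see the idea, take identical workers with unit mean. If $n/2^\ell$ of them are employed with a deadline of $2^{-\ell}$, about $n/4^\ell$ respond in time. We call this a \textit{race} of level $\ell$. Running it $2^\ell$ times takes unit time and $n$ employments, whatever the value of $\ell$. Coarse levels supply many gradients in few sequential steps, and fine levels supply many sequential steps with few gradients. No single level suffices. We show that the $O(\log n)$ levels together are as useful as $n$ sequential gradient evaluations.

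\subsection{Related Work}

\subsubsection{Stragglers and Task Allocation}
Error and run-time of $k$-sync are analyzed in \cite{Dutta2018,Hanna2020}. The works \cite{Egger2022,Maranjyan2025,Begunov2026} learn how to allocate interchangeable tasks without redundancy. Optimal time complexities under stochastic gradient noise are known for shared and for local data when the computation speeds are deterministic \cite{Tyurin2023,Tyurin2024,Tyurin2026}. These results do not constrain the number of employments. Timeouts for random computation times go back to \cite{Luby1993} and are used for parallel gradient methods in \cite{MindFlayer}.

The work closest to ours is by Glasgow and Wootters \cite{Glasgow2022}. They study an asynchronous variance-reduced method with local data and exponential response times of known rates, and they observe that occasional short delays increase the sequential depth of a computation. For $n$ identical workers of mean $\mu$ with one function each and condition number $\kappa\ge n$, the accelerated variant they describe needs $\tilde O(n^{3/4}\sqrt\kappa)$ updates, hence time $\tilde O(\mu n^{-1/4}\sqrt\kappa)$. We improve both quantities by $n^{1/4}$ and show that the result is optimal. Unlike them, we cancel tasks and let a task contain two gradient evaluations.

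\subsubsection{Finite-Sum Optimization}
Our estimates use gradient differences as in \cite{Johnson2013}. For sequential methods, $\tilde O(n+\sqrt{n\kappa})$ gradients are sufficient \cite{AllenZhu2018} and necessary \cite{Woodworth2016}; see \cite{Jin2022} for unequal smoothness constants. Our method builds on the anchor points of Katyusha \cite{AllenZhu2018}, the nested estimates of \cite{Zhou2020}, gradient extrapolation \cite{Lan2018} and gradient sliding \cite{Lan2022}. Recursive sliding loses a constant factor per level \cite{Kovalev2024}, which over $\Theta(\log n)$ levels is a power of $n$. We couple all levels in one update, so that their losses add. Our weights for unknown means are a form of geometric resampling \cite{Neu2016}. Our hard functions are Nesterov's chains \cite{Nesterov2004}, flattened near zero as in \cite{Woodworth2016}.

\subsection{Contributions and Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} gives an accelerated method that uses races as a black box. In Section~\ref{sec:exp}, we construct races for exponential response times with unknown means and show that time and cost are then optimal simultaneously. In Section~\ref{sec:general}, we characterize the entire trade-off for arbitrary known distributions. Section~\ref{sec:comparison} proves that the schemes of \cite{Egger2022,Hanna2020} cannot match these bounds with any optimization method. We close with open questions in Section~\ref{sec:conclusion}.

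\section{System Model and Preliminaries}\label{sec:model}

\textbf{Notations.} Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $[n]\coloneqq\{1,\dots,n\}$. The symbol $O(\cdot)$ hides absolute constants only.

There are $n\ge2$ workers. The data of worker $i$ defines a convex loss $F_i:\mathbb{R}^d\to\mathbb{R}$ with $L_i$-Lipschitz gradient. The total loss $F\coloneqq\sum_iF_i$ is $c$-strongly convex, with minimizer $\wopt$ and minimum $F^\star$. For $\cS\subseteq[n]$ we put $F_\cS\coloneqq\sum_{i\in\cS}F_i$ and
\[
\kappa_i\coloneqq L_i/c,\qquad \kappa(\cS)\coloneqq\sum_{i\in\cS}\kappa_i,\qquad \kappa\coloneqq\kappa([n]).
\]
We scale the losses so that $c=1$, and we assume\footnote{For equal $\kappa_i$ this means $\kappa\ge n$, the regime in which acceleration is useful. Our upper bounds hold in general after replacing $\kappa_i$ by $\max\{1,\kappa_i\}$.} $\kappa_i\ge1$. The main node knows the $\kappa_i$ and a ball $\cW=\{\bw:\|\bw\|\le R\}$ containing $\wopt$. The radius $R>0$ is arbitrary and enters none of our bounds. An \emph{instance} is a dimension $d$ together with such losses.

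To \emph{employ} worker $i$, the main node sends it two points $\bx,\by\in\cW$. After a response time $Z\in(0,\infty)$ with distribution function $G_i$, it receives\footnote{For quadratic losses, such as the linear regression in \cite{Egger2022}, one point per task is enough, because $\nabla F_i(\bx)-\nabla F_i(\by)=2\nabla F_i(\frac{\bx-\by}{2})-2\nabla F_i(\mathbf{0})$.} $\nabla F_i(\bx)$ and $\nabla F_i(\by)$. Every employment has a fresh response time, independent of all else. A worker handles one task at a time. As in $k$-sync, the main node may cancel a task, which frees the worker and yields no result. Computations at the main node take no time.

A \emph{policy} $\pi$ starts and cancels tasks in continuous time, based on its observations and its own randomness, and finally outputs a model $\hat\bw\in\cW$. We write $\Time(\pi)$ for its expected run-time and $\Cost(\pi)$ for its expected number of employments, cancelled ones included. Both are suprema over instances. We consider only policies of finite cost.

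\begin{definition}
A policy is \emph{$\epsilon$-accurate} if, on every instance, $F(\hat\bw)-F^\star\le\epsilon\,(F(\mathbf{0})-F^\star)$ with probability at least $1-\epsilon$.
\end{definition}

Throughout, $0<\epsilon\le(16\kappa)^{-2}$ and $\Lambda\coloneqq\ln(1/\epsilon)$.

\section{Multi-Scale Racing for Distributed Learning}\label{sec:method}

Let $N_\ell\coloneqq2^\ell\min_i\sqrt{\kappa_i}$, and let $J$ be the largest $\ell$ with $N_\ell^2\le\kappa$. We use the \emph{levels} $\ell=0,\dots,J$, whose number is
\[
H\coloneqq J+1=1+\Big\lfloor\tfrac12\log_2\frac{\kappa}{\min_i\kappa_i}\Big\rfloor .
\]
We always have $\ln n\le 2H$, and $H=O(\log n)$ for equal $\kappa_i$.

Slow workers may be left out of fine levels if they carry little smoothness. We therefore fix sets $[n]=\cI_0\supseteq\dots\supseteq\cI_J\supseteq\cI_{J+1}=\emptyset$ whose differences $\cD_\ell\coloneqq\cI_\ell\setminus\cI_{\ell+1}$ satisfy
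\begin{equation}\label{eq:drop}
\kappa(\cD_\ell)\le4N_\ell^2,\qquad 0\le\ell\le J.
\end{equation}
The choice $\cI_0=\dots=\cI_J=[n]$ is always valid.

\begin{definition}\label{def:race}
A \emph{race} of level $\ell\ge1$ on $\cS\subseteq\cI_\ell$ is a procedure that, given $\bx,\by\in\cW$, returns
\[
\mathsf{R}_\ell(\cS;\bx,\by)=\sum_{i\in\cS}\xi_i\big(\nabla F_i(\bx)-\nabla F_i(\by)\big).
\]
Here $\xi_i=0$ unless worker $i$ has responded. Conditioned on the past, the weights $\xi_i$ are independent and
\begin{equation}\label{eq:weights}
\E[\xi_i]=1,\qquad\Var[\xi_i]\le4N_\ell^2/\kappa_i .
\end{equation}
A race of level $0$ collects a response from every worker.
\end{definition}

Training is divided into \emph{stages} of $K\coloneqq2^J\lceil88HN_0\rceil$ iterations. For each $\ell$, we cut a stage into consecutive \emph{level-$\ell$ blocks} of $2^{J-\ell}$ iterations. Level $\ell$ keeps a center $\bu_\ell$, an anchor $\bv_\ell$, the previous anchor $\bv_\ell^-$ and a gradient term $\bg_\ell$, all constant within its blocks. The gradient terms are
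\begin{align}
\bg_0&=\nabla F(\bv_0)+\nabla F_{\cD_0}(\bv_0)-\nabla F_{\cD_0}(\bv_0^-),\label{eq:g0}\\
\bg_\ell&=\mathsf{R}_\ell(\cI_\ell;\bv_\ell,\bv_{\ell-1})+\mathsf{R}_\ell(\cD_\ell;\bv_\ell,\bv_\ell^-),\quad\ell\ge1.\label{eq:gl}
\end{align}
We set $\beta_\ell\coloneqq2^{\ell-J}$, $\beta\coloneqq\sum_\ell\beta_\ell$ and $\eta\coloneqq1/(22N_J)$, and write $\Pi_\cW$ for the projection onto $\cW$. Algorithm~\ref{alg:stage} lists the steps of one stage.

\begin{algorithm}[t]
\caption{One Stage of Multi-Scale Racing}\label{alg:stage}
\begin{algorithmic}[1]
\Require Model $\win\in\cW$
\State \textbf{Initialize:} $\bu_\ell,\bv_\ell,\bv_\ell^-\gets\win$ for all $\ell$
\For{$j=1,\dots,K$}
\For{each level $\ell$ with a block starting at $j$}
\State Obtain $\bg_\ell$ from \eqref{eq:g0} or \eqref{eq:gl}
\EndFor
\State $\bz_j\gets\Pi_\cW\big(\beta^{-1}\sum_\ell(\beta_\ell\bu_\ell-\eta\bg_\ell)\big)$
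\State $\bw_j\gets\big(\eta\bz_j+\sum_\ell\beta_\ell\bv_\ell\big)/(\eta+\beta)$
\For{each level $\ell$ with a block ending at $j$}
\State $\bu_\ell\gets$ average of $\bz_{j'}$ over this block
\State Draw $j'$ uniformly from this block
\State $\bv_\ell^-\gets\bv_\ell$, then $\bv_\ell\gets\bw_{j'}$
\EndFor
\EndFor
\State \Return $\wout=\frac1K\sum_{j=1}^K\bw_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stage}
Under \eqref{eq:drop} and \eqref{eq:weights}, a stage runs at most $178HN_\ell$ races of level $\ell$, and
\[
\E[F(\wout)-F^\star]\le\tfrac12\big(F(\win)-F^\star\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

Both policies below start at $\mathbf{0}$ and run $\lceil\log_2(2/\epsilon^2)\rceil=O(\Lambda)$ stages, with the races executed one after another. By Markov's inequality, the accuracy $\epsilon$ is then missed with probability at most $\epsilon/2$.

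\begin{remark}
The error of a coarse race persists for a whole block, so it does not average out over the iterations. The center $\bu_\ell$ limits how far this error can move the iterates, and the anchors limit its variance. Each level adds one copy of the initial error to the analysis, which explains the factor $H$ in $K$.
\end{remark}

\section{Policy for Exponential Response Times}\label{sec:exp}

As in \cite{Egger2022}, let the response times of worker $i$ be exponential with an unknown mean $\mu_i$. Define
\[
T_{\exp}\coloneqq\max_i\mu_i\sqrt{\kappa_i},\qquad B_{\exp}\coloneqq\sum_i\sqrt{\kappa_i}.
\]
Fast workers win races more often, so their responses must be weighted down. Estimated means would leave a bias. We use instead that, for an exponential time $Z'$ and any $t>0$, the number $\lceil Z'/t\rceil$ is geometric with mean exactly $1/\Pr(Z'\le t)$.

The policy $\pi_{\exp}$ takes $\cI_0=\dots=\cI_J=[n]$. In a race of level $0$, it employs all workers and waits for them. In a race of level $\ell\ge1$ on $\cS$, it employs each $i\in\cS$ independently with probability $q_{i\ell}$ and cancels unfinished tasks after time $t_\ell$, where
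\[
q_{i\ell}\coloneqq\min\{1,\sqrt{\kappa_i}/N_\ell\},\qquad t_\ell\coloneqq\hat T/N_\ell .
\]
A responding worker gets the weight $\xi_i=\lceil Z'/t_\ell\rceil/q_{i\ell}$, where $Z'$ is a recorded response time of that worker which is used nowhere else.

The records and $\hat T$ come from a calibration phase. The main node first tosses the coins for all races. Suppose they prescribe $U_i$ employments of worker $i$ at levels $\ell\ge1$. The workers then run in parallel, and worker $i$ completes $k_0+U_i$ dummy tasks, where $k_0\coloneqq\lceil16\Lambda\rceil$. The first $k_0$ response times have an average $\hat\mu_i$, and we set $\hat T\coloneqq2\max_i\hat\mu_i\sqrt{\kappa_i}$. The other $U_i$ are the records, one for each prescribed employment. Calibration counts toward both time and cost.

\begin{theorem}\label{thm:exp}
For all means $\mu_1,\dots,\mu_n$, the policy $\pi_{\exp}$ is $\epsilon$-accurate and
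\begin{align*}
\Time(\pi_{\exp})&=O(H^2\Lambda\,T_{\exp}),\\
\Cost(\pi_{\exp})&=O(H^2\Lambda\,B_{\exp}).
\end{align*}
Conversely, every $\epsilon$-accurate policy $\pi$, even one that knows the means, satisfies both
\[
\Time(\pi)\ge\frac{\Lambda T_{\exp}}{24}\quad\text{and}\quad\Cost(\pi)\ge\frac{\Lambda B_{\exp}}{24}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

\begin{remark}
The proof shows that the load of each worker is optimal separately. Worker $i$ is employed $O(H^2\Lambda\sqrt{\kappa_i})$ times in expectation, and every policy needs $\Lambda\sqrt{\kappa_i}/24$ responses from it, for all $i$ on a common instance. Hence $\pi_{\exp}$ remains optimal up to $O(H^2)$ if the workers charge different prices.
\end{remark}

\section{Policy for General Response Times}\label{sec:general}

For other distributions, speed can have a price. Split a time $T$ into $N$ windows. The variance condition \eqref{eq:weights} asks worker $i$ to respond within a window with probability about $\min\{1,\kappa_i/N^2\}$. With a timeout $s$, one response takes $1/G_i(s)$ employments and at most $s/G_i(s)$ time on average. This leads to the following quantity.

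\begin{definition}\label{def:frontier}
For $T>0$ and $1\le N\le\sqrt\kappa$, let $p_i(N)\coloneqq\min\{1,\kappa_i/N^2\}$. A timeout $s>0$ is \emph{admissible} for worker $i$ if
\begin{equation}\label{eq:admissible}
s\le\frac TN\qquad\text{and}\qquad p_i(N)\,s\le\frac TN\,G_i(s).
\end{equation}
Let $r_i(N,T)$ be the infimum of $1/G_i(s)$ over admissible $s$, with $\inf\emptyset=\infty$. The \emph{budget function} is
\begin{equation}\label{eq:frontier}
B^\star(T)\coloneqq\sup_{1\le N\le\sqrt\kappa}\ \min_{\cI}\ N\sum_{i\in\cI}p_i(N)\,r_i(N,T),
\end{equation}
where the minimum is over $\cI\subseteq[n]$ with $\kappa([n]\setminus\cI)<N^2$.
\end{definition}

The next theorem shows that $B^\star$ is the optimal trade-off curve, up to a factor $O(H^2)$ on each axis.

\begin{theorem}\label{thm:general}
Let $G_1,\dots,G_n$ be arbitrary and known to the main node, and let $T>0$.
\begin{enumerate}
\item If $B^\star(T)<\infty$, there is an $\epsilon$-accurate policy $\pi_T$ with
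\begin{align*}
\Time(\pi_T)&=O(H^2\Lambda\,T),\\
\Cost(\pi_T)&=O(H^2\Lambda\,B^\star(T)).
\end{align*}
\item Every $\epsilon$-accurate policy with $\Time(\pi)\le\Lambda T/500$ has
\[
\Cost(\pi)\ge\Lambda B^\star(T)/300 .
\]
In particular, there is no such policy if $B^\star(T)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}, which also specifies the races of $\pi_T$.\end{proof}

We evaluate \eqref{eq:frontier} for identical workers, i.e., $G_i=G$ and $\kappa_i=\kappa/n$. We drop the index $i$ and write $t=T/N$. The choice $N^2=\kappa/n$ shows that $B^\star(T)\ge\sqrt{n\kappa}$ for every $G$.

\begin{example}
Let the response time be a constant $\delta\ge0$ plus an exponential time of mean $\mu$, and put $T_0=\max\{\delta\sqrt\kappa,\mu\sqrt{\kappa/n}\}$. If $T<T_0$, no timeout is admissible at one of $N^2=\kappa$ and $N^2=\kappa/n$, so $B^\star(T)=\infty$. If $T\ge4T_0$, then for every $N$ the timeout $s=\delta+\mu\sqrt p$ satisfies $2s\le t$ and $G(s)\ge\sqrt p/2$. It is admissible and gives $B^\star(T)\le2\sqrt{n\kappa}$. Thus a shift limits the speed, but the best time and the best cost remain compatible.
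\end{example}

\begin{example}
Let $G(s)=\min\{1,s^\alpha\}$ with $\alpha\ge1$. An admissible timeout exists exactly when $p\le G(t)$, and then $r=1/G(t)$. Hence $B^\star(T)$ is finite exactly when $T\ge\sqrt\kappa\,n^{-\min\{1/2,1/\alpha\}}$. In that range,
\[
2^{-(1+\alpha)/2}\le\frac{B^\star(T)}{\max\{\sqrt{n\kappa},\ \sqrt\kappa\,(\sqrt\kappa/T)^{\alpha}\}}\le1 .
\]
The upper bound follows from $Nnp=\min\{nN,\kappa/N\}$, and the lower bound from $N^2\in\{\kappa/n,\kappa/2\}$. For $\alpha=1$ there is no trade-off. For every $\alpha>1$, the fastest policies cost more than the cheapest by a power of $n$, which is $\sqrt n$ when $\alpha\ge2$.
\end{example}

\section{Comparison to Synchronous Schemes}\label{sec:comparison}

Consider identical workers with exponential response times of mean $\mu$. We call a policy \emph{synchronous} if it proceeds in iterations, in each of which it chooses $m$ workers and a number $k\le m$, waits for the first $k$ responses and cancels the other tasks. The schemes of \cite{Egger2022} have $k=m$, and those of \cite{Hanna2020} have $m=n$.

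\begin{proposition}\label{prop:sync}
Let $\pi$ be synchronous and $\epsilon$-accurate.
\begin{enumerate}
\item If $k=m$ in all iterations, then $\Time(\pi)\ge\mu\sqrt\kappa\,\Lambda/24$.
\item If $m=n$ in all iterations, then $\Cost(\pi)\ge n\sqrt\kappa\,\Lambda/24$.
\item If $m$ and $k$ are any fixed numbers, then $\Time(\pi)\Cost(\pi)\ge\mu\sqrt n\,\kappa\Lambda^2/576$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sync}.\end{proof}

\begin{table}[t]
\centering
\caption{Identical exponential workers, without constants and logarithms.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Scheme & Time & Cost\\
\hline
Any scheme with $k=m$ & $\ge\mu\sqrt\kappa$ & $\ge n^{1/2}\sqrt\kappa$\\
Any $k$-sync scheme & $\ge\mu n^{-1/2}\sqrt\kappa$ & $\ge n\sqrt\kappa$\\
Accelerated variant in \cite{Glasgow2022} & $\mu n^{-1/4}\sqrt\kappa$ & $n^{3/4}\sqrt\kappa$\\
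$\pi_{\exp}$ (optimal in both) & $\mu n^{-1/2}\sqrt\kappa$ & $n^{1/2}\sqrt\kappa$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:comparison} summarizes these worst-case bounds.

\textbf{Speed.} Waiting for all employed workers is slower than $\pi_{\exp}$ by a factor of order at least $\sqrt n/\log^2n$. This holds for every rule that selects the workers and for every optimization method.

\textbf{Worker employment.} Every $k$-sync scheme costs more than $\pi_{\exp}$ by the same factor, however $k$ is adapted. By the third part of Proposition~\ref{prop:sync}, no fixed amount of redundancy between the two extremes closes both gaps.

\textbf{Communication.} An employment moves at most two vectors in each direction. The total communication of $\pi_{\exp}$ is therefore $O(\sqrt{n\kappa}\,\Lambda\log^2n)$ vectors.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors, how many worker employments are needed to learn from local data in a given time. For exponential response times, racing on many time scales reaches the best time and the best cost together, without knowledge of the speeds. For other distributions, the probability of an unusually fast response decides whether a trade-off exists.

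Several questions remain. We do not know whether the factor $H^2$ is necessary, and we have not optimized the constants, so the gains are asymptotic in $n$. Theorem~\ref{thm:general} assumes known distributions, and the price of learning them outside the exponential model is open. It is also open whether tasks with a single gradient suffice for losses that are not quadratic.

\begin{thebibliography}{99}
\bibitem{Dutta2018} S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, ``Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD,'' in \emph{AISTATS}, 2018.
\bibitem{Hanna2020} S. Kas Hanna, R. Bitar, P. Parag, V. Dasari, and S. El Rouayheb, ``Adaptive distributed stochastic gradient descent for minimizing delay in the presence of stragglers,'' in \emph{ICASSP}, 2020.
\bibitem{Egger2022} M. Egger, R. Bitar, A. Wachter-Zeh, and D. G\"und\"uz, ``Cost-efficient distributed learning via combinatorial multi-armed bandits,'' arXiv:2202.08302, 2022.
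\bibitem{Maranjyan2025} A. Maranjyan, E. M. Saad, P. Richt\'arik, and F. Orabona, ``ATA: Adaptive task allocation for efficient resource management in distributed machine learning,'' in \emph{ICML}, 2025.
\bibitem{Begunov2026} G. Begunov, I. Latypov, Y. Dorn, and A. Tyurin, ``Improved analysis of adaptive task allocation and non-stationary processing times,'' arXiv:2610.18265, 2026.
\bibitem{Tyurin2023} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{NeurIPS}, 2023.
\bibitem{Tyurin2024} A. Tyurin, ``Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics,'' arXiv:2408.04929, 2024.
\bibitem{Tyurin2026} A. Tyurin, ``Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult,'' arXiv:2609.17483, 2026.
\bibitem{Luby1993} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol. 47, 1993.
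\bibitem{MindFlayer} A. Maranjyan, O. Shaikh Omar, and P. Richt\'arik, ``MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times,'' in \emph{UAI}, 2025.
\bibitem{Glasgow2022} M. Glasgow and M. Wootters, ``Asynchronous distributed optimization with stochastic delays,'' in \emph{AISTATS}, 2022, arXiv:2009.10717.
\bibitem{Johnson2013} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{AllenZhu2018} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018.
\bibitem{Woodworth2016} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{Jin2022} Y. Jin, A. Sidford, and K. Tian, ``Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods,'' in \emph{COLT}, 2022.
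\bibitem{Zhou2020} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{Lan2018} G. Lan and Y. Zhou, ``Random gradient extrapolation for distributed and stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{Lan2022} G. Lan and Y. Ouyang, ``Accelerated gradient sliding for structured convex optimization,'' \emph{Comput. Optim. Appl.}, vol. 82, 2022.
\bibitem{Kovalev2024} D. Kovalev and E. Borodich, ``On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms,'' arXiv:2411.14601, 2024.
\bibitem{Neu2016} G. Neu and G. Bart\'ok, ``Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{Nesterov2004} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
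\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:stage}}\label{app:stage}

Level $\ell$ has $K_\ell\coloneqq2^\ell\lceil88HN_0\rceil\le89HN_\ell$ blocks, each with at most two races. This gives the first claim.

For the second, let $\Delta\coloneqq F(\win)-F^\star$ and
\[
V(\bx,\by)\coloneqq\sum_{i=1}^n\frac{\|\nabla F_i(\bx)-\nabla F_i(\by)\|^2}{\kappa_i}.
\]
We use three properties of $V$:
\begin{align}
\ip{\nabla F(\bx)}{\by-\bx}&\le F(\by)-F(\bx)-\tfrac12V(\bx,\by),\label{eq:V1}\\
\|\nabla F_\cS(\bx)-\nabla F_\cS(\by)\|^2&\le\kappa(\cS)V(\bx,\by),\label{eq:V2}\\
V(\bx,\by)&\le2V(\bx,\bw)+2V(\by,\bw).\label{eq:V3}
\end{align}
The first is the sum over $i$ of the standard inequality for smooth convex functions \cite[Theorem~2.1.5]{Nesterov2004}. The others follow from the Cauchy--Schwarz inequality.

Let $\bu_{\ell,b}$ and $\bv_{\ell,b}$ be the center and anchor in the $b$-th block of level $\ell$. The index $b=K_\ell+1$ refers to their final values, and $\bv_{\ell,0}\coloneqq\win$. Write $\avg_b$ for the average over the iterations $j$ of that block. Define
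\begin{align*}
P_\ell&\coloneqq\sum_{b=1}^{K_\ell}\E\big[\avg_b\|\bz_j-\bu_{\ell,b}\|^2\big],\\
Q_\ell&\coloneqq\sum_{b=1}^{K_\ell}\E\big[\avg_bV(\bw_j,\bv_{\ell,b})\big],\\
X_\ell&\coloneqq\E\|\bu_{\ell,K_\ell+1}-\wopt\|^2 .
\end{align*}
All iterates lie in $\cW$, so these quantities are finite.

Fix an iteration $j$, and let $\hat\bg_j\coloneqq\sum_\ell\bg_\ell$ with the current values of the $\bg_\ell$. The point $\bz_j$ minimizes the $\beta$-strongly convex function $\eta\ip{\hat\bg_j}{\bz}+\sum_\ell\frac{\beta_\ell}{2}\|\bz-\bu_\ell\|^2$ over $\cW$. Therefore
\begin{multline}\label{eq:primal}
\eta\ip{\hat\bg_j}{\bz_j-\wopt}\le\sum_\ell\frac{\beta_\ell}{2}\big(\|\bu_\ell-\wopt\|^2\\
-\|\bz_j-\wopt\|^2-\|\bz_j-\bu_\ell\|^2\big).
\end{multline}
The definition of $\bw_j$ gives $\eta(\bw_j-\bz_j)=\sum_\ell\beta_\ell(\bv_\ell-\bw_j)$. By convexity and \eqref{eq:V1},
\begin{multline}\label{eq:dual}
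\eta\big(F(\bw_j)-F^\star\big)\le\eta\ip{\nabla F(\bw_j)}{\bz_j-\wopt}\\
+\sum_\ell\beta_\ell\big(F(\bv_\ell)-F(\bw_j)-\tfrac12V(\bw_j,\bv_\ell)\big).
\end{multline}
We add \eqref{eq:primal} and \eqref{eq:dual} and sum over $j$. A level-$\ell$ block has $1/\beta_\ell$ iterations, so $\beta_\ell\sum_j=\sum_b\avg_b$. The updates at the end of a block ensure
\begin{align*}
\|\bu_{\ell,b+1}-\wopt\|^2&\le\avg_b\|\bz_j-\wopt\|^2,\\
\E[F(\bv_{\ell,b+1})]&=\E[\avg_bF(\bw_j)].
\end{align*}
Hence the terms of each level telescope separately. Since $\frac12\|\win-\wopt\|^2\le\Delta$, we obtain
\begin{multline}\label{eq:sum}
\eta\sum_j\E[F(\bw_j)-F^\star]\\
\le2H\Delta-\frac12\sum_\ell(P_\ell+Q_\ell+X_\ell)+\mathcal{E},
\end{multline}
where $\mathcal{E}\coloneqq\eta\sum_j\E\ip{\nabla F(\bw_j)-\hat\bg_j}{\bz_j-\wopt}$.

\begin{lemma}\label{lem:error}
We have $\mathcal{E}\le\eta N_J\sum_\ell(4P_\ell+11Q_\ell+X_\ell)$.
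\end{lemma}

Since $\eta N_J=1/22$, the lemma bounds the right side of \eqref{eq:sum} by $2H\Delta$. We have $\eta K\ge4H$, so Jensen's inequality gives the theorem. It remains to prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\be_\ell$ be $\bg_\ell$ minus the value it would have if all weights were one, so $\be_0=\mathbf{0}$. Put $\ba_\ell\coloneqq\nabla F_{\cD_\ell}(\bv_\ell)-\nabla F_{\cD_\ell}(\bv_\ell^-)$. A worker $i\in\cD_\ell$ belongs exactly to $\cI_0,\dots,\cI_\ell$. With unit weights, its contributions to the first terms of \eqref{eq:g0} and \eqref{eq:gl} add up to $\nabla F_i(\bv_\ell)$. The sets $\cD_\ell$ partition $[n]$, and so
\begin{multline*}
\nabla F(\bw_j)-\hat\bg_j\\
=\sum_\ell\big(\nabla F_{\cD_\ell}(\bw_j)-\nabla F_{\cD_\ell}(\bv_\ell)-\ba_\ell-\be_\ell\big).
\end{multline*}
This splits $\mathcal{E}$ into $\sum_\ell\mathcal{E}_\ell$. We now fix $\ell$ and index its vectors by the block $b$ alone. With $f\coloneqq F_{\cD_\ell}$, $\gamma\coloneqq\eta/\beta_\ell$, and $\by_j\coloneqq\nabla f(\bw_j)-\nabla f(\bv_b)$ for $j$ in block $b$,
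\[
\mathcal{E}_\ell=\gamma\sum_b\E\big[\avg_b\ip{\by_j-\ba_b-\be_b}{\bz_j-\wopt}\big].
\]
Write $\bz_j-\wopt=(\bz_j-\bu_b)+(\bu_b-\wopt)$. The center $\bu_b$ is fixed before the races of block $b$, so $\E\ip{\be_b}{\bu_b-\wopt}=0$. Given the run up to the end of block $b$, the uniform choice of $\bv_{b+1}$ makes $\avg_b\by_j$ the conditional mean of $\ba_{b+1}=\nabla f(\bv_{b+1})-\nabla f(\bv_b)$. The terms with $\bu_b-\wopt$ thus sum to $\sum_b\E\ip{\ba_{b+1}-\ba_b}{\bu_b-\wopt}$. Summation by parts with $\ba_1=\mathbf{0}$ yields
\begin{align}
\mathcal{E}_\ell/\gamma={}&\sum_{b=1}^{K_\ell}\E\big[\avg_b\ip{\by_j-\ba_b-\be_b}{\bz_j-\bu_b}\big]\nonumber\\
&+\sum_{b=1}^{K_\ell}\E\ip{\ba_{b+1}}{\bu_b-\bu_{b+1}}\nonumber\\
&+\E\ip{\ba_{K_\ell+1}}{\bu_{K_\ell+1}-\wopt}.\label{eq:parts}
\end{align}

We bound the vectors in \eqref{eq:parts}. By convexity, $\sum_b\E\|\bu_b-\bu_{b+1}\|^2\le P_\ell$. By the choice of the anchors, $\sum_b\E V(\bv_{b+1},\bv_b)=Q_\ell$. Hence \eqref{eq:drop} and \eqref{eq:V2} give
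\[
\sum_{b=1}^{K_\ell}\E\big[\avg_b\|\by_j\|^2\big]\le4N_\ell^2Q_\ell,\quad
\sum_{b=1}^{K_\ell+1}\E\|\ba_b\|^2\le4N_\ell^2Q_\ell .
\]
For $\ell\ge1$, let $\bv'_b$ be the anchor of level $\ell-1$ during block $b$. It is constant there because the blocks are nested. The errors of the two races in \eqref{eq:gl} are uncorrelated, so \eqref{eq:weights} gives
\[
\E\|\be_b\|^2\le4N_\ell^2\,\E\big[V(\bv_b,\bv'_b)+V(\bv_b,\bv_{b-1})\big].
\]
Apply \eqref{eq:V3} with $\bw=\bw_j$ and average over the block. As $\beta_\ell=2\beta_{\ell-1}$, we get $\sum_b\E V(\bv_b,\bv_b')\le2Q_\ell+4Q_{\ell-1}$. Therefore
\[
\sum_b\E\|\be_b\|^2\le4N_\ell^2(3Q_\ell+4Q_{\ell-1}),
\]
which also holds for $\ell=0$ with $Q_{-1}\coloneqq0$. The Cauchy--Schwarz inequality in \eqref{eq:parts} now gives
\begin{align*}
\frac{\mathcal{E}_\ell}{\gamma N_\ell}&\le6\sqrt{Q_\ell P_\ell}+2\sqrt{(3Q_\ell+4Q_{\ell-1})P_\ell}+2\sqrt{Q_\ell X_\ell}\\
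&\le4P_\ell+7Q_\ell+4Q_{\ell-1}+X_\ell .
\end{align*}
Finally, $\gamma N_\ell=\eta N_J$ for every $\ell$, and we sum over the levels.
\end{proof}

\section{A Lower Bound on Sequential Responses}\label{app:depth}

All our lower bounds rest on one lemma. The \emph{depth} of $\cS\subseteq[n]$ at a given time is the length of the longest sequence of completed tasks of workers in $\cS$ in which each task was started no earlier than the previous one was completed. We write $\dep(\cS)$ for the depth when the policy stops.

\begin{lemma}\label{lem:depth}
Let $\cS_1,\dots,\cS_m\subseteq[n]$ be disjoint and nonempty. For every $\epsilon$-accurate policy, there is an instance on which
\[
\E[\dep(\cS_\nu)]\ge\frac{\Lambda\sqrt{\kappa(\cS_\nu)}}{24}\qquad\text{for all }\nu\in[m].
\]
\end{lemma}

\begin{proof}
\emph{The instance.} Let $M_\nu\coloneqq\lceil\Lambda\sqrt{\kappa(\cS_\nu)}/12\rceil$, $M\coloneqq\sum_\nu M_\nu$ and $\rho\coloneqq R/\sqrt\kappa$. Assign distinct, uniformly random coordinates of $\mathbb{R}^d$ to the pairs $(\nu,k)$ with $k\in[M_\nu]$. Write $w_{\nu,k}$ for the corresponding entries of $\bw$, and set $w_{\nu,0}\coloneqq\rho$. For $\zeta\ge0$, let $\phi(x)\coloneqq\frac12\max\{|x|-\zeta,0\}^2$. For $i\in\cS_\nu$, define
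\[
F_i(\bw)\coloneqq\frac{\|\bw\|^2}{2n}+\frac{\kappa_i}{8}\sum_{k=1}^{M_\nu}\phi(w_{\nu,k-1}-w_{\nu,k}).
\]
All other workers have only the first term. Each $F_i$ is convex, and its gradient is Lipschitz with constant $1/n+\kappa_i/2\le\kappa_i$. The sum $F$ is $1$-strongly convex, and
\begin{equation}\label{eq:gap}
F(\mathbf{0})-F^\star\le\kappa\rho^2/16 .
\end{equation}
In particular $\|\wopt\|^2\le\kappa\rho^2/8$, so $\wopt\in\cW$.

\emph{The end of every chain matters.} First take $\zeta=0$. Fix $\nu$ and define $\theta>0$ by $2\cosh\theta-2=8/\kappa(\cS_\nu)$. The optimality conditions are solved by
\[
(\wopt)_{\nu,k}=\rho\,\frac{\cosh((M_\nu+\frac12-k)\theta)}{\cosh((M_\nu+\frac12)\theta)},
\]
so $(\wopt)_{\nu,M_\nu}\ge\rho e^{-M_\nu\theta}$. We have $e^\theta\le2\cosh\theta\le10$ and $\theta^2\le8/\kappa(\cS_\nu)$. The latter gives $(M_\nu-1)\theta\le\Lambda/4$. Hence $(\wopt)_{\nu,M_\nu}\ge\rho\epsilon^{1/4}/10$. As $\sqrt\epsilon\ge16\kappa\epsilon$,
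\[
\tfrac12(\wopt)_{\nu,M_\nu}^2\ge\frac{\rho^2\sqrt\epsilon}{200}>\epsilon\,\frac{\kappa\rho^2}{16}.
\]
The minimizer is continuous in $\zeta$. By strong convexity and \eqref{eq:gap}, we can therefore fix $\zeta>0$, independent of $d$, such that any $\bw$ with $|w_{\nu,M_\nu}|\le\zeta/2$ for some $\nu$ misses the accuracy $\epsilon$.

\emph{A response reveals one new coordinate.} Call a point that the policy sends or outputs \emph{clean} if $|w_{\nu,k}|\le\zeta/2$ for all $\nu$ and all $k$ larger than the current depth of $\cS_\nu$. Suppose a worker in $\cS_\nu$ receives clean points when that depth is $D$. The terms with $k>D+1$ have zero gradient at these points. The response thus involves only the coordinates assigned to $(\nu,1),\dots,(\nu,D+1)$, and when it arrives the depth is at least $D+1$.

Consider an auxiliary run in which every response is computed without the terms $k>D+1$, whether or not the points are clean. It agrees with the true run up to and including the first point that is not clean. In the auxiliary run, the coordinate of $(\nu,k)$ need not be drawn until the depth of $\cS_\nu$ reaches $k$. Until then, given the history, it is uniform among at least $d-M$ coordinates. A point in $\cW$ has at most $4R^2/\zeta^2$ entries of absolute value above $\zeta/2$. So for every integer $A$, the probability that one of the first $A$ points is not clean is at most
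\[
\frac{4AMR^2}{\zeta^2(d-M)}.
\]
Take $A\ge8(2\Cost(\pi)+1)$, and then $d$ so large that this bound is at most $1/8$. By Markov's inequality, the true run produces more than $A$ points with probability at most $1/8$. Hence the output is clean and accurate with probability at least $3/4-\epsilon\ge1/2$. On this event $\dep(\cS_\nu)\ge M_\nu$ for all $\nu$. Some fixed assignment of coordinates attains at least this probability.
\end{proof}

We also use the following description of a single employment. Condition on the randomness of the policy and on all other response times. This determines whether the employment takes place. It also determines the time $\sigma\in[0,\infty]$ after which the policy would cancel the task or stop if no response came. The response time $Z$ is independent of both. Thus the task is completed when $Z\le\sigma$, and it occupies the worker for the time $\min\{Z,\sigma\}$. The occupation times of one worker add up to at most the run-time.

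\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\emph{Accuracy.} Let worker $i$ attain the maximum in $T_{\exp}$. The Chernoff bound for the left tail of the gamma distribution gives
\[
\Pr(\hat T<T_{\exp})\le\Pr(\hat\mu_i<\mu_i/2)\le e^{-k_0/8}\le\epsilon/2 .
\]
Condition on a value $\hat T\ge T_{\exp}$. Each weight is a function of its own coin, response time and record. These variables have no influence on earlier iterates, so we leave them out of the past in Definition~\ref{def:race} until their race takes place. The weights are then independent of each other and of the past.

Fix $i$ and $\ell\ge1$. Put $y=\sqrt{\kappa_i}/N_\ell$, $q=\min\{1,y\}$ and $g=1-e^{-t_\ell/\mu_i}\ge1-e^{-y}$. The worker responds with probability $qg$. The variable $\lceil Z'/t_\ell\rceil$ has mean $1/g$ and second moment $(2-g)/g^2$. Hence $\E[\xi_i]=1$ and
\[
\E[\xi_i^2]=\frac{2-g}{qg}\le\frac1q\Big(1+\frac{2}{e^y-1}\Big).
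\]
We have $e^y-1\ge\max\{y,y^2\}$. If $y\ge1$, this gives $\Var[\xi_i]\le2/y^2$. If $y<1$, it gives $\E[\xi_i^2]\le3/y^2$. So \eqref{eq:weights} holds, and Theorem~\ref{thm:stage} bounds the total failure probability by $\epsilon/2+\epsilon/2$.

\emph{Cost.} There are $O(H\Lambda N_\ell)$ races of level $\ell$. Each employs worker $i$ with probability at most $\sqrt{\kappa_i}/N_\ell$, also for $\ell=0$. Summing over the levels gives $O(H^2\Lambda\sqrt{\kappa_i})$ expected employments. Calibration adds $k_0+\E[U_i]$, which obeys the same bound.

\emph{Time.} We use the following fact. If $Y_1,\dots,Y_n\ge0$ satisfy $\E[e^{Y_i/2}]\le2^{m_i}$ with $m_i\ge\max\{1,\ln n\}$, then
\begin{equation}\label{eq:max}
\E[\max_iY_i/m_i]\le6 .
\end{equation}
Indeed, for $x\ge2+2\ln2$ we have $\Pr(Y_i>xm_i)\le(2e^{-x/2})^{m_i}\le\frac2ne^{1-x/2}$. A union bound and integration over $x$ give \eqref{eq:max}.

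With $Y_i=k_0\hat\mu_i/\mu_i$ and $m_i=k_0$, we get $\E[\hat T]\le12T_{\exp}$. The races of each level $\ell\ge1$ therefore take expected time $O(H\Lambda T_{\exp})$ in total. A race of level $0$ takes expected time at most $(1+\ln n)\max_i\mu_i=O(HT_{\exp}/N_0)$, and there are $O(H\Lambda N_0)$ of them. Finally, let $\mu_iY_i$ be the calibration time of worker $i$. Since $U_i$ is a sum of independent Bernoulli variables,
\[
\E[e^{Y_i/2}]=\E[2^{k_0+U_i}]\le2^{k_0}e^{\E[U_i]}\le2^{m_i}
\]
for $m_i=k_0+2\E[U_i]=O(H^2\Lambda\sqrt{\kappa_i})$. By \eqref{eq:max}, calibration takes expected time at most $6\max_i\mu_im_i=O(H^2\Lambda T_{\exp})$.

\emph{Lower bounds.} Apply Lemma~\ref{lem:depth} to the $n$ singletons. On the resulting instance, each worker $i$ completes at least $\Lambda\sqrt{\kappa_i}/24$ tasks in expectation. Summing over $i$ gives the cost bound. For an exponential time, $\E[\min\{Z,\sigma\}]=\mu_i\Pr(Z\le\sigma)$. Worker $i$ is thus occupied for expected time at least $\mu_i\Lambda\sqrt{\kappa_i}/24$, which gives the time bound. \hfill$\square$

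\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Achievability}
Write $t_\ell=T/N_\ell$, $p_{i\ell}=p_i(N_\ell)$ and $r_{i\ell}=r_i(N_\ell,T)$. Let $\cI_\ell^\star$ attain the minimum in \eqref{eq:frontier} for $N=N_\ell$. For $i\in\cI_\ell^\star$, fix an admissible timeout $s_{i\ell}$ with $1/G_i(s_{i\ell})\le2r_{i\ell}$. Put $\cI_\ell=\cI_0^\star\cap\dots\cap\cI_\ell^\star$.

Let $\ell_i\le J$ be the largest level with $N_{\ell_i}^2\le\kappa_i$. At levels $\ell\le\ell_i$, worker $i$ cannot be omitted, so $i\in\cI_\ell$, and $p_{i\ell}=1$. In particular $\cI_0=[n]$. For $\ell<J$, the set $\cD_\ell$ is disjoint from $\cI_{\ell+1}^\star$, so $\kappa(\cD_\ell)<N_{\ell+1}^2=4N_\ell^2$. For $\ell=J$, we have $\kappa<4N_J^2$. Thus \eqref{eq:drop} holds.

In a race of level $\ell\ge1$, the participating workers are treated independently and in parallel. For worker $i$, put $\ell'=\max\{\ell,\ell_i\}$, $s=s_{i\ell'}$, $g=G_i(s)$ and
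\[
y=\begin{cases}\kappa_i/N_\ell^2&\text{if }\ell>\ell_i,\\ 2^{\ell_i-\ell}&\text{if }\ell\le\ell_i.\end{cases}
\]
In both cases \eqref{eq:admissible} gives $s\le t_\ell$ and $ys/g\le t_\ell$. Let $a=y/g$, and draw $A\in\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. Employ the worker up to $A$ times in succession, each time with timeout $s$, and stop at the first response. This takes time at most $(a+1)s\le2t_\ell$. The expected number of employments is at most
\begin{equation}\label{eq:racecost}
\min\{y,1\}/g\le2p_{i\ell'}r_{i\ell'} .
\end{equation}
The probability $q$ of a response is known to the main node and satisfies
\[
1-q=(1-g)^{\lfloor a\rfloor}\big(1-(a-\lfloor a\rfloor)g\big)\le e^{-y}.
\]
Give a responding worker the weight $\xi_i=1/q$. Then $\E[\xi_i]=1$ and
\[
\Var[\xi_i]=\frac{1-q}{q}\le\frac1{e^y-1}\le\min\Big\{\frac1y,\frac1{y^2}\Big\}\le\frac{4N_\ell^2}{\kappa_i},
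\]
where for $\ell\le\ell_i$ we used $\kappa_i<4N_{\ell_i}^2$. This is \eqref{eq:weights}.

In a race of level $0$, worker $i$ is employed with timeout $s=s_{i\ell_i}$ until it responds. Its expected number of employments is $1/G_i(s)$, so the bound \eqref{eq:racecost} holds with $\ell'=\ell_i$. Any $\lceil1/G_i(s)\rceil$ successive attempts take time at most $2t_0$ and all fail with probability at most $1/e$. The race therefore exceeds time $2kt_0$ with probability at most $ne^{-k}$ for each integer $k$, and its expected duration is $O(Ht_0)$.

By Theorem~\ref{thm:stage}, the resulting policy $\pi_T$ is $\epsilon$-accurate. Its expected run-time is
\[
O(H\Lambda)\Big(N_0Ht_0+\sum_{\ell=1}^JN_\ell t_\ell\Big)=O(H^2\Lambda T).
\]
For the cost, we use \eqref{eq:racecost} and $\sum_{\ell\le\ell_i}N_\ell\le2N_{\ell_i}$ to charge the levels below $\ell_i$ to level $\ell_i$. This gives the bound
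\[
O(H\Lambda)\sum_{\ell=0}^JN_\ell\sum_{i\in\cI_\ell^\star}p_{i\ell}r_{i\ell}=O(H^2\Lambda B^\star(T)).
\]

\subsection{Converse}
Fix $N\in[1,\sqrt\kappa]$, and write $t=T/N$, $p_i=p_i(N)$ and $r_i=r_i(N,T)$, with $1/\infty=0$. Call a completed task \emph{quick} if its response time is at most $t$. The next lemma says that quick responses must be paid for with employments or with time.

\begin{lemma}\label{lem:quick}
On any instance, let $C_i$ be the expected number of employments of worker $i$. Its expected number of quick tasks is at most $2C_i/r_i+4p_i\Time(\pi)/t$.
\end{lemma}

Order the workers so that $r_1\ge\dots\ge r_n$. In this order, form groups $\cS_1,\dots,\cS_m$, closing a group as soon as its $p_i$ sum to at least one. At least one group is closed, because $N^2\le\kappa$ implies $\sum_ip_i\ge1$. Every group satisfies $\sum_{i\in\cS_\nu}p_i<2$ and $\kappa(\cS_\nu)\ge N^2$. The $p_i$ of the leftover workers sum to less than one. Let $\bar r_\nu$ be the value of $r_i$ for the last worker of $\cS_\nu$.

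Obtain $\cI$ from $[n]$ by removing all workers of $\cS_1$ except the last. Their $p_i$ sum to less than one, so each equals $\kappa_i/N^2$, and $\kappa([n]\setminus\cI)<N^2$. All workers after $\cS_\nu$ have $r_i\le\bar r_\nu$. Therefore
\begin{equation}\label{eq:groups}
\sum_{i\in\cI}p_ir_i\le\bar r_1+2\sum_{\nu=1}^m\bar r_\nu\le3\sum_{\nu=1}^m\bar r_\nu .
\end{equation}

Take the instance of Lemma~\ref{lem:depth} for these groups. The tasks of a sequence counted by $\dep(\cS_\nu)$ do not overlap in time. The number of those that are not quick is thus at most the run-time divided by $t$. Together with Lemma~\ref{lem:quick},
\[
\frac{\Lambda N}{24}\le\E[\dep(\cS_\nu)]\le\frac{2}{\bar r_\nu}\sum_{i\in\cS_\nu}C_i+\frac{9\Time(\pi)}{t}.
\]
The last term is at most $9\Lambda N/500\le\Lambda N/48$. Hence $\bar r_\nu$ is finite and $\sum_{i\in\cS_\nu}C_i\ge\Lambda N\bar r_\nu/96$. Summing over $\nu$ and using \eqref{eq:groups}, we get
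\[
\Cost(\pi)\ge\frac{\Lambda}{288}\,N\sum_{i\in\cI}p_ir_i .
\]
Since $N$ was arbitrary, the converse follows. It remains to prove Lemma~\ref{lem:quick}.

\begin{proof}[Proof of Lemma~\ref{lem:quick}]
Let $0<s\le t$. If $s$ is admissible, then $G_i(s)\le1/r_i$. Otherwise $G_i(s)<p_is/t$. So
\begin{equation}\label{eq:line}
G_i(s)\le\frac1{r_i}+\frac{p_is}{t}\qquad\text{for all }0\le s\le t .
\end{equation}
Consider one employment, with $\sigma$ as at the end of Appendix~\ref{app:depth}. It is quick with probability $G_i(\min\{\sigma,t\})$. Let $s$ be the minimum of $\sigma$, $t$ and the median $\min\{x:G_i(x)\ge1/2\}$. Then $G_i(\min\{\sigma,t\})\le2G_i(s)$. Also $\Pr(Z\ge s)\ge1/2$, which gives $s\le2\E[\min\{Z,\sigma\}]$. By \eqref{eq:line},
\[
G_i(\min\{\sigma,t\})\le\frac{2}{r_i}+\frac{4p_i}{t}\,\E[\min\{Z,\sigma\}].
\]
We sum over the employments of worker $i$ and take expectations.
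\end{proof}

\section{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

Let $Y$ be the supremum over instances of the expected number of iterations. The depth of $[n]$ is at most the number of iterations, so Lemma~\ref{lem:depth} with the single group $[n]$ gives $Y\ge\Lambda\sqrt\kappa/24$. Given the past, an iteration with parameters $m$ and $k$ has cost $m$ and expected duration
\[
\sum_{a=0}^{k-1}\frac{\mu}{m-a}\ge\frac{\mu k}{m}.
\]
This proves the first two claims. If $m$ and $k$ are fixed, then every iteration completes $k$ tasks, and Lemma~\ref{lem:depth} with singletons gives $kY\ge\Lambda\sqrt{n\kappa}/24$. Hence
\[
\Time(\pi)\Cost(\pi)\ge\frac{\mu kY}{m}\cdot mY\ge\frac{\mu\sqrt n\,\kappa\Lambda^2}{576}.
\]
\hfill$\square$

\end{document}
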